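\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tri}{\triangleq}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Cb}{\bar{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}
\sloppy

\title{Information Nonanticipative Rate Distortion Function of Two Sources: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits two formulas of Stavrou, Kourtellaris and Charalambous for the information Nonanticipative Rate Distortion Function (NRDF). For the Binary Symmetric Markov Source (BSMS($p$)) with Hamming distortion, we give a short proof of their theorem at full strength. For the partially observed Gauss-Markov source with squared error distortion, their main result, a reverse water-filling formula, is false as stated. We prove a log-determinant formula in its place, assuming detectability, stabilizability, and convergence of the Kalman error covariance of the source. The last assumption is automatic when the observation noise is nonsingular. In that case we also show that water-filling gives an upper bound, which is strict at positive rates for every scalar model with nonzero coefficients. Both converses follow from one elementary entropy inequality.
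\end{abstract}

\section{Introduction}

In this paper, we compute the information NRDF, or nonanticipatory $\epsilon$-entropy \cite{gp}, of the two sources studied in \cite{skc}. The formula for the BSMS($p$) is \cite[Th.~4]{skc} (see also \cite{kcs}). The formula for the partially observed Gauss-Markov source, called there the main result, is \cite[Th.~5]{skc}. Both are derived in \cite{skc-long} from general results on the existence, stationarity and form of an optimal reproduction distribution.

\emph{The Gaussian formula is false in general, so it has no proof at full strength.} For fully observed vector sources, the failure of reverse water-filling was pointed out in \cite[Rem.~2]{kh} and established by a counterexample in \cite{stt}. We therefore prove a corrected statement, together with the part of the original one that survives. Our results are the following.

\smallskip
\noindent{\bf (R1)} A lower bound on mutual information that serves both sources (Lemma~\ref{lem}).

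\noindent{\bf (R2)} A short proof of \cite[Th.~4]{skc}, including the optimal reproduction distribution (Theorem~\ref{th:bsms}).

\noindent{\bf (R3)} A direct proof of a log-determinant formula for the Gaussian source (Theorem~\ref{th:gauss}). Besides detectability and stabilizability, it assumes that the Kalman error covariance of the source converges. This holds for nonsingular observation noise and for fully observed sources. Unstable dynamics and singular state noise are allowed.

\noindent{\bf (R4)} For nonsingular observation noise, a proof that the value in \cite[Th.~5]{skc} is an upper bound on the NRDF. For scalar models with nonzero coefficients, the bound is strict whenever it is positive (Corollary~\ref{cor}).
\smallskip

Formulas of the type in (R3) are known. For fully observed sources with nonsingular state noise they are due to Tanaka et al.\ \cite{tkpm}, \cite{stt}. The route in \cite{stt} reduces the problem to linear Gaussian test channels and then to a sensor followed by a filter. It next writes a finite-horizon determinant program and passes to the limit by matrix convexity. Partial observations are handled by a preliminary Kalman filter in \cite{tem,kh,ss,lk}, with the cost placed on the hidden state. We borrow this device.

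Our converse is closest to that of Sabag et al.\ \cite[eqs.~(37), (38)]{stkh}, who use the same chain rule and the maximum entropy bound to show that Gaussian policies are optimal. It is also related to the causal Shannon lower bound of \cite{kh}. The simplification is to apply the standard time-sharing variable to the \emph{estimation error} before maximizing entropy, which gives a single-letter bound at once. We then need no structure theorem for optimal reproductions, no finite-horizon program, no matrix convexity, and no convergence theorem for the decoder's filter.

Finally, the binary rate in (R2) is the function that appears in the binary example of Wyner and Ziv \cite{wz}, and a related causal problem for Markov channel states is solved in \cite{jmp}. The scalar failure in (R4) agrees with the finding of \cite{mmw} that an optimal signal for tracking an ARMA process typically involves the whole state.

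\section{NRDF and Notation}

In this section, we recall the quantity to be computed.

\noindent{\bf Notation.} We write $X^n=(X_0,\ldots,X_n)$, and $Y^{-1}$ is empty. Logarithms are to base $2$, and $H(\cdot)$ is the binary entropy function. The symbol $h$ denotes Shannon entropy on $\mathbb{Z}_2$ and differential entropy on $\mathbb{R}^r$. The relations $\preceq$ and $\prec$ refer to the semidefinite order.

\noindent{\bf Reproduction Distribution.} A reproduction $Y^n$ of a source $\{X_t\}$ is \emph{nonanticipative} if, for every $t\le n$, the conditional law of $Y^t$ given the whole source depends only on $X^t$. For such reproductions, the directed information used in \cite{skc} is $I(X^n;Y^n)$. Given a distortion function $\rho$, let ${\cal Q}_{0,n}(D)$ be the set of nonanticipative reproductions with $\sum_{t=0}^n\E\rho(X_t,Y_t)\le(n+1)D$.

\begin{definition}(Information NRDF)
Put $R^{na}_{0,n}(D)\tri\inf_{{\cal Q}_{0,n}(D)}I(X^n;Y^n)$ and
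\[
R^{na}(D)\tri\lim_{n\to\infty}\frac{R^{na}_{0,n}(D)}{n+1}.
\]
\end{definition}
\noindent Existence of the limit is part of both theorems below.

\section{A Lower Bound for the NRDF}

In this section, we prove the inequality behind both converses. Fix $0\le\tau\le n$. Let $U_\tau,\ldots,U_{n+1}$ and $\Wt$ take values in $\mathbb{Z}_2$ or in $\mathbb{R}^r$, with $\Wt$ independent of all other variables, and let $F$ be a linear map of that space. For any measurable functions $g_t$, put $E_t\tri U_t-g_t(Y^t)$. Let $T$ be uniform on $\{\tau,\ldots,n\}$ and independent of everything else.

\begin{lemma}\label{lem}(Single-letter bound)
Suppose that the entropies below are finite and that, for $\tau\le t\le n$,

\noindent{\bf (A1)} $U_t\leftrightarrow X^n\leftrightarrow Y^n$ is a Markov chain;

\noindent{\bf (A2)} $h(U_{t+1}|Y^t)\ge h(FU_t+\Wt|Y^t)$.

\noindent Then
\begin{align}
I(X^n;Y^n)&\ge h(U_\tau|Y^{\tau-1})-h(U_{n+1}|Y^n)\nonumber\\
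&\hspace{-2em}+(n+1-\tau)\big[h(\Wt)-h(E_T|FE_T+\Wt)\big].\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
By the chain rule and (A1),
\begin{align*}
I(X^n;Y^n)&\ge\sum_{t=\tau}^nI(U_t;Y_t|Y^{t-1})\\
&=h(U_\tau|Y^{\tau-1})-h(U_{n+1}|Y^n)\\
&\quad+\sum_{t=\tau}^n\big[h(U_{t+1}|Y^t)-h(U_t|Y^t)\big].
\end{align*}
Apply (A2), and expand $h(U_t,FU_t+\Wt|Y^t)$ in both orders. This shows that the $t$-th bracket is at least
\[
h(\Wt)-h(U_t|FU_t+\Wt,Y^t).
\]
The subtracted term equals $h(E_t|FE_t+\Wt,Y^t)$, which is at most $h(E_t|FE_t+\Wt)$. The average of the latter over $t$ is $h(E_T|FE_T+\Wt,T)\le h(E_T|FE_T+\Wt)$.
\end{proof}

\begin{remark}
Let $\Wt\sim N(0,\Omega')$ with $\Omega'\succ0$, and let $E_T$ have covariance $K\succ0$. The entropy $h(E_T|FE_T+\Wt)$ is at most that of the linear least squares residual, so it is largest when $E_T$ is Gaussian. In that case the bracket in \eqref{eq:key} is $h(FE_T+\Wt)-h(E_T)$. Hence, in general,
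\begin{equation}
h(\Wt)-h(E_T|FE_T+\Wt)\ge\frac12\log\frac{\det(FKF\T+\Omega')}{\det K}.\label{eq:maxent}
\end{equation}
\end{remark}

\section{Applications to the Two Sources}

In this section, we apply Lemma~\ref{lem} to each source and construct reproductions that meet the bound.

\subsection{BSMS($p$): Exact Solution and Optimal Reproduction}

Let $X_{t+1}=X_t\oplus W_t$, where the $W_t$ are IID Bernoulli($p$) and independent of $X_0$. Let $\rho$ be the Hamming distortion, and put $m=1-p-D+2pD$.

\begin{theorem}\label{th:bsms}(\cite[Th.~4]{skc})
We have $R^{na}(D)=H(m)-H(D)$ for $0\le D\le\frac12$, and $R^{na}(D)=0$ for $D>\frac12$. For $D\le\frac12$, the rate is attained by the time-invariant kernel
\[
\Pr(Y_t=X_t|X_t,Y_{t-1})=
\begin{cases}
\alpha=\frac{(1-p)(1-D)}{m},&X_t=Y_{t-1},\\[2pt]
\beta=\frac{p(1-D)}{1-m},&X_t\ne Y_{t-1}.
\end{cases}
\]
A case with zero denominator occurs with probability zero.
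\end{theorem}

\begin{proof}
For $D>\frac12$, let $Y^n$ consist of fair bits independent of the source. Now let $D\le\frac12$, and take independent $E\sim$ Bernoulli($D$) and $\Wt\sim$ Bernoulli($p$). Then
\[
R\tri I(\Wt;E\oplus\Wt)=H(m)-H(D).
\]

\emph{Converse.} Use Lemma~\ref{lem} with $\tau=0$, $U_t=X_t$, $F=1$ and $E_t=X_t\oplus Y_t$. Condition (A2) holds with equality, since $W_t$ is independent of $(X^t,Y^t)$. The bracket in \eqref{eq:key} equals $I(\Wt;E_T\oplus\Wt)$. Since $\Pr(E_T=1)\le D\le\frac12$, adding an independent bit to $E_T$ turns it into a Bernoulli($D$) variable. By data processing the bracket is at least $R$, so $I(X^n;Y^n)\ge(n+1)R-1$.

\emph{Achievability.} Let $Y_0=X_0\oplus E_0$, with $E_0\sim$ Bernoulli($D$) independent of the source. For $t\ge1$, draw $(E_t,\Wt_t)$ from the conditional law of $(E,\Wt)$ given $E\oplus\Wt=X_t\oplus Y_{t-1}$, and set
\[
Y_t=X_t\oplus E_t=Y_{t-1}\oplus\Wt_t.
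\]
By Bayes' rule this is the stated kernel. Since $X_t\oplus Y_{t-1}=E_{t-1}\oplus W_{t-1}$, induction shows that $(E_t,\Wt_t)$ has the law of $(E,\Wt)$. Thus every letter has distortion $D$. For $t\ge1$ we have $h(Y_t|Y^{t-1})\le h(\Wt)$ and $h(Y_t|Y^{t-1},X^n)=h(\Wt|E\oplus\Wt)$. Summing gives $I(X^n;Y^n)\le1+nR$.
\end{proof}

If $X_0$ is uniform, the Markov chain $(X_t,Y_t)$ just constructed is stationary. Indeed, the law of each pair is invariant under flipping both bits and has $\Pr(X_t\ne Y_t)=D$, and these two properties determine it.

\subsection{Multidimensional Gaussian Sources: Corrected Solution}

The source $X_t\in\mathbb{R}^p$ is generated from a state $Z_t\in\mathbb{R}^m$ by
\begin{equation}
Z_{t+1}=AZ_t+BW_t,\qquad X_t=CZ_t+NV_t.\label{eq:source}
\end{equation}
We use the assumptions of \cite{skc}, except that $N=0$ is allowed.

\noindent{\bf (E1)} $(C,A)$ is detectable and $(A,B)$ is stabilizable.

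\noindent{\bf (E2)} $Z_0$ is Gaussian, each $W_t$ and $V_t$ is standard Gaussian, and all these vectors are independent.

\noindent{\bf (E3)} $\rho(x,y)=\|x-y\|^2$.

\smallskip
\noindent{\bf The Encoder's State.} Stack $\Xi_t=(Z_t,V_t)\in\mathbb{R}^r$, and put
\begin{gather*}
F=\diag(A,0),\quad Q=\diag(BB\T,I),\quad\Cb=[\,C\ \ N\,],\\
S_t=\E[\Xi_t|X^t],\qquad\Pi_t=\cov(\Xi_t-S_t).
\end{gather*}
By (E1), $(\Cb,F)$ is detectable and $(F,Q^{1/2})$ is stabilizable. Since $X_t=\Cb\Xi_t$ and $\E[S_{t+1}|X^t]=FS_t$, we have $\Cb\Pi_t=0$ and
\begin{equation}
X_t=\Cb S_t,\qquad S_{t+1}=FS_t+\nu_t.\label{eq:innov}
\end{equation}
Here $\nu_t$ is a centered Gaussian function of $X^{t+1}$, independent of $X^t$, with covariance $\Omega_t=F\Pi_tF\T+Q-\Pi_{t+1}$. For a nonanticipative reproduction, $\nu_t$ is therefore independent of $(X^t,Y^t)$. We add one assumption.

\noindent{\bf (E4)} $\Pi_t$ converges to a limit $\Pi$.

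\noindent Then $\Omega_t\to\Omega\tri F\Pi F\T+Q-\Pi$.

Assumption (E4) is automatic when $NN\T\succ0$, which for $p=1$ is the condition $N\ne0$ of \cite{skc}. This follows from a standard theorem on the Kalman filter \cite[Ch.~4]{am}. Under (E1) and $NN\T\succ0$, the iterates of the order-preserving map
\begin{align*}
\Ric(\Sigma)&=A\Sigma A\T+BB\T\\
&\quad-A\Sigma C\T(C\Sigma C\T+NN\T)^{-1}C\Sigma A\T,
\end{align*}
which updates $\cov(Z_t|X^{t-1})$, converge from every $\Sigma\succeq0$ to the same limit $\Sigma_*$. In this case $\Omega+\Pi=\diag(\Sigma_*,I)$. We make no claim for singular $NN\T$ when (E4) fails.

For $0\preceq P\preceq\Lambda$, define
\[
J(\Lambda,P)\tri\frac12\log\frac{\det\Lambda}{\det P},
\]
where both matrices are restricted to the range of $\Lambda$. The value is $\infty$ if $P$ is singular there, and $J(0,0)=0$. The following theorem replaces \cite[Th.~5]{skc}.

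\begin{theorem}\label{th:gauss}(Gaussian NRDF)
Assume (E1)--(E4), and put $\Lambda(P)\tri FPF\T+\Omega$. For every $D>0$,
\begin{equation}
R^{na}(D)=\min_{\substack{0\preceq P\preceq\Lambda(P)\\ \tr(\Cb P\Cb\T)\le D}}J(\Lambda(P),P).\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Since $\Omega$ is usually singular, we regularize with a matrix $\Theta\succ0$ such that
\begin{equation}
F\Theta F\T\prec\Theta+\Omega.\label{eq:theta}
\end{equation}
To find one, choose a stable $F_0=F-Q^{1/2}L_0$ and let $\Theta_0\succ0$ solve $\Theta_0-F_0\Theta_0F_0\T=I$. As $F\T=F_0\T$ on $\ker Q$, the form $\Theta_0-F\Theta_0F\T$ is positive definite on $\ker Q$. Hence $Q+c(\Theta_0-F\Theta_0F\T)\succ0$ for small $c>0$, which is \eqref{eq:theta} for $\Theta=c\Theta_0+\Pi$.

For $0\preceq P\preceq\Lambda$ and $\eps\downarrow0$, we have
\begin{equation}
J_\eps(\Lambda,P)\tri\frac12\log\frac{\det(\Lambda+\eps\Theta)}{\det(P+\eps\Theta)}\longrightarrow J(\Lambda,P).\label{eq:lim}
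\end{equation}
Indeed, $\Lambda$ and $P$ both vanish on $\ker\Lambda$, so the determinant of that block cancels on taking Schur complements.

\smallskip
\emph{Converse.} Choose horizons $n\to\infty$ and reproductions in ${\cal Q}_{0,n}(D)$ along which $I(X^n;Y^n)/(n+1)$ tends to $\underline R\tri\liminf R^{na}_{0,n}(D)/(n+1)$. Let $P_t=\cov(S_t-\E[S_t|Y^t])$; these matrices depend on $n$. By \eqref{eq:innov} and the optimality of conditional means,
\begin{gather}
P_t\preceq\cov(S_t),\qquad P_{t+1}\preceq FP_tF\T+\Omega_t,\nonumber\\
\tr(\Cb P_t\Cb\T)\le\E\|X_t-Y_t\|^2.\label{eq:Pt}
\end{gather}

Choose $L$ with $F-L\Cb$ stable. The observer $\hat S_0=0$, $\hat S_{t+1}=F\hat S_t+L(Y_t-\Cb\hat S_t)$ has error $e_t=S_t-\hat S_t$ satisfying
\[
e_{t+1}=(F-L\Cb)e_t+\nu_t+L(X_t-Y_t).
\]
This is a stable system whose input has expected energy $O(n)$ up to time $n$. Therefore
\begin{equation}
\sum_{t=0}^n\tr P_t\le\sum_{t=0}^n\E\|e_t\|^2=O(n).\label{eq:energy}
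\end{equation}
Along a subsequence, the average of $P_0,\ldots,P_n$ converges to some $P$. Averaging \eqref{eq:Pt} shows that $P$ is feasible in \eqref{eq:main}.

Fix $0<\eps\le1$. By \eqref{eq:theta} and $\Omega\succeq0$, the matrix $\Omega^\eps\tri\Omega+\eps(\Theta-F\Theta F\T)$ is positive definite. Fix $0\prec\Omega'\prec\Omega^\eps$, and choose $\tau$ so that
\begin{equation}
\Omega_t+\eps\Theta\succeq\eps F\Theta F\T+\Omega'\qquad(t\ge\tau).\label{eq:dom}
\end{equation}
Let $G\sim N(0,\eps\Theta)$ and $\Wt\sim N(0,\Omega')$ be independent of each other, of the source and of $Y^n$. We apply Lemma~\ref{lem} with $U_t=S_t+G$ and $g_t(Y^t)=\E[S_t|Y^t]$. Condition (A1) is clear. The entropies are finite because $G$ and $\Wt$ are nondegenerate and second moments are finite. For (A2), compare
\[
U_{t+1}=FS_t+(\nu_t+G),\quad FU_t+\Wt=FS_t+(FG+\Wt).
\]
Both terms in parentheses are centered Gaussian and independent of $(S_t,Y^t)$. By \eqref{eq:dom} the first has the larger covariance, and adding independent noise cannot lower entropy.

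The boundary terms in \eqref{eq:key} satisfy $h(U_\tau|Y^{\tau-1})\ge h(G)$ and, by \eqref{eq:energy},
\begin{align*}
h(U_{n+1}|Y^n)&\le\tfrac12\log\det\big(2\pi e(FP_nF\T+\Omega_n+\eps\Theta)\big)\\
&=O(\log n).
\end{align*}
The covariance of $E_T$ is $\eps\Theta$ plus the average of $P_\tau,\ldots,P_n$, so it tends to $P+\eps\Theta$. Thus \eqref{eq:key} and \eqref{eq:maxent} give
\[
\underline R\ge\frac12\log\frac{\det\big(F(P+\eps\Theta)F\T+\Omega'\big)}{\det(P+\eps\Theta)}.
\]
As $\Omega'\to\Omega^\eps$, the right side tends to $J_\eps(\Lambda(P),P)$. By \eqref{eq:lim}, $\underline R\ge J(\Lambda(P),P)$.

\smallskip
\emph{Achievability.} Let $P$ be any feasible matrix and $\Lambda=\Lambda(P)$. For $\eps>0$, put $\theta=D/(D+\eps\tr(\Cb\Theta\Cb\T))$ and
\[
P^\eps=\theta(P+\eps\Theta),\qquad\Lambda^\eps=(1+\eps)(\Lambda+\eps\Theta).
\]
Then $0\prec P^\eps\prec\Lambda^\eps$ and $\tr(\Cb P^\eps\Cb\T)\le D$. By \eqref{eq:theta} and $\Omega\preceq\Lambda$,
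\[
FP^\eps F\T+\Omega\prec\Lambda+\eps(\Theta+\Omega)\preceq\Lambda^\eps.
\]
Choose $\tau$ with $FP^\eps F\T+\Omega_t\preceq\Lambda^\eps$ for $t\ge\tau$. Define a nonanticipative reproduction by
\[
O_t=S_t+G_t,\qquad Y_t=\Cb\,\E[S_t|O^t].
\]
Here the $G_t$ are centered Gaussian vectors, independent of each other and of the source. Their covariance is $P^\eps$ for $t\le\tau$, and $\Gamma=((P^\eps)^{-1}-(\Lambda^\eps)^{-1})^{-1}$ for $t>\tau$.

We claim that $\cov(S_t|O^t)\preceq P^\eps$ for all $t$. For $t\le\tau$, the estimate $O_t$ already achieves this. For $t>\tau$, induction gives $\Lambda_t\tri\cov(S_t|O^{t-1})\preceq\Lambda^\eps$, and so
\begin{align*}
\cov(S_t|O^t)&=\Gamma-\Gamma(\Lambda_t+\Gamma)^{-1}\Gamma\\
&\preceq\Gamma-\Gamma(\Lambda^\eps+\Gamma)^{-1}\Gamma=P^\eps.
\end{align*}
Hence every letter has distortion at most $D$. Moreover,
\[
I(X^n;Y^n)\le I(X^n;O^n)=\sum_{t=0}^n\big[h(O_t|O^{t-1})-h(G_t)\big].
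\]
The terms with $t\le\tau$ are finite and do not depend on $n$. Each later term is at most
\begin{align*}
\frac12\log\frac{\det(\Lambda^\eps+\Gamma)}{\det\Gamma}
&=\frac12\log\frac{\det\Lambda^\eps}{\det P^\eps}\\
&=J_\eps(\Lambda,P)+\frac r2\log\frac{1+\eps}{\theta}.
\end{align*}
Letting $n\to\infty$ and then $\eps\downarrow0$ gives $\limsup R^{na}_{0,n}(D)/(n+1)\le J(\Lambda(P),P)$ for every feasible $P$. So the limit exists, and the matrix found in the converse attains the minimum.
\end{proof}

\begin{remark}
The proof gives the same value when the distortion constraint is imposed on each letter. For $C=I$ and $N=0$ we have $\Pi_t=\diag(0,I)$, so (E4) holds. If also $BB\T\succ0$, then \eqref{eq:main} is the fully observed formula of \cite{tkpm}, \cite[Th.~1]{stt}.
\end{remark}

\subsection{Reverse Water-Filling: Upper Bound and Counterexamples}

We first restate the equations of \cite[Th.~5]{skc}. For $\Sigma\succeq0$, let $\lambda_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $C\Sigma C\T+NN\T$. Let $\delta_i=\min(\xi,\lambda_i)$, where $\xi$ is such that $\sum_i\delta_i=D$. The matrix $M_\infty$ of \cite{skc} has eigenvectors $v_i$ and eigenvalues $\lambda_i-\delta_i$. With $M_\infty$ inverted on its range, the Riccati equation there becomes
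\begin{equation}
\Sigma=A\Sigma A\T-A\Sigma C\T\Phi C\Sigma A\T+BB\T,\label{eq:wf}
\end{equation}
where $\Phi=\sum_{i:\delta_i<\lambda_i}\lambda_i^{-2}(\lambda_i-\delta_i)v_iv_i\T$. The assertion of \cite[Th.~5]{skc} is that $R^{na}(D)$ equals
\[
R^{wf}\tri\frac12\sum_{i:\delta_i<\lambda_i}\log\frac{\lambda_i}{\delta_i}.
\]

\begin{corollary}\label{cor}
Assume (E1)--(E3), $NN\T\succ0$ and $D>0$, and let $\Sigma\succeq0$ be any solution of \eqref{eq:wf}.

\noindent{\bf (i)} $R^{na}(D)\le R^{wf}$.

\noindent{\bf (ii)} If $A,B,C,N$ are nonzero scalars and $R^{wf}>0$, then $R^{na}(D)<R^{wf}$.
\end{corollary}

\begin{proof}
(i) Since $\Phi\preceq(C\Sigma C\T+NN\T)^{-1}$, we have $\Sigma\succeq\Ric(\Sigma)$, and iteration gives $\Sigma\succeq\Sigma_*$. Hence $\Lambda\tri\diag(\Sigma,I)-\Pi\succeq\Omega\succeq0$. As $\Cb\Pi=0$, we also have $\Cb\Lambda\Cb\T=C\Sigma C\T+NN\T$.

Let $S\sim N(0,\Lambda)$. For each $i$ with $\delta_i<\lambda_i$, observe $v_i\T\Cb S$ in independent Gaussian noise of variance $(\delta_i^{-1}-\lambda_i^{-1})^{-1}$. The posterior covariance of $S$ is
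\[
P=\Lambda-\Lambda\Cb\T\Phi\Cb\Lambda.
\]
It satisfies $0\preceq P\preceq\Lambda$ and $\tr(\Cb P\Cb\T)=D$. The mutual information between $S$ and the observations equals both $J(\Lambda,P)$ and $R^{wf}$. Finally, \eqref{eq:wf} gives
\[
\Lambda(P)=F(P+\Pi)F\T+Q-\Pi=\diag(\Sigma,I)-\Pi=\Lambda.
\]
So $P$ is feasible in \eqref{eq:main}, with value $R^{wf}$.

(ii) We improve on this $P$. Rescale $Z_t$ so that $C=1$, and use the coordinates $(Z_t,X_t)$ instead of $(Z_t,V_t)$. This changes neither $R^{wf}$ nor the value of \eqref{eq:main}. For any candidate $P'$, the distortion is now $P'_{22}$, and
\begin{equation}
\Lambda(P')=A^2P'_{11}\begin{bmatrix}1&1\\1&1\end{bmatrix}+kk\T,\quad
k=\frac1{\sqrt\psi}\begin{bmatrix}\Sigma_*\\ \psi\end{bmatrix},\label{eq:scalar}
\end{equation}
where $\psi=\Sigma_*+N^2$. In particular, $\det\Lambda(P')=A^2N^4P'_{11}/\psi$.

Put $\lambda=\Sigma+N^2$, which exceeds $D$ because $R^{wf}>0$. Let $w=(0,1)\T$ and $y=(\lambda,-\Sigma)\T$. The matrices of part (i) satisfy
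\[
\Lambda w=(\Sigma,\lambda)\T,\quad Pw=\tfrac D\lambda\Lambda w,\quad(\Lambda-P)y=0.
\]
Since $\Sigma\ge\Sigma_*\ge B^2>0$, we get $P_{12}>0$, and hence $P_{11}>0$. By \eqref{eq:scalar}, $\Lambda\succ0$ and $\Sigma=\Sigma_*+A^2P_{11}>\Sigma_*$. It follows that $P\succ0$ and
\[
y\T k=N^2(\Sigma_*-\Sigma)/\sqrt\psi\ne0.
\]

For $0<s<1$, let $P(s)=\diag(s,1)P\diag(s,1)$. This multiplies both $\det P$ and $\det\Lambda(P)$ by $s^2$, so the rate and the distortion are unchanged. Put $\Delta(s)=\Lambda(P(s))-P(s)$. Using $\Lambda(P(s))=s^2\Lambda+(1-s^2)kk\T$ and $y\T Pw=0$, we find
\[
y\T\Delta(s)y=(1-s^2)(y\T k)^2-(1-s)^2\Sigma^2D.
\]
As $s\uparrow1$, this is positive and of exact order $1-s$, while $y\T\Delta(s)w=O(1-s)$ and $w\T\Delta(s)w\to\lambda-D>0$. Hence $\Delta(s)\succ0$ for $s$ close to $1$.

We may then slightly decrease the positive off-diagonal entry of $P(s)$ and remain feasible. This raises $\det P(s)$ and changes neither $\Lambda(P(s))$ nor the distortion. The resulting value in \eqref{eq:main} is below $R^{wf}$.
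\end{proof}

\noindent{\bf A Scalar Counterexample.} Take $A^2=\frac12$, $B^2=\frac34$, $C=N=1$ and $D=1.44$. The source is stationary if $Z_0\sim N(0,\frac32)$. Here $\Sigma_*=1$, and $\Sigma=\frac54$ solves \eqref{eq:wf}, giving $R^{wf}=\frac12\log\frac{25}{16}$. In the coordinates of \eqref{eq:scalar}, take
\[
P=\begin{bmatrix}0.49&0.79193\\0.79193&1.44\end{bmatrix},\quad
\Lambda(P)=\begin{bmatrix}0.745&1.245\\1.245&2.245\end{bmatrix}.
\]
This $P$ is feasible, because $0.255\cdot0.805>0.45307^2$. Also $\det\Lambda(P)=0.1225$ and $\det P>0.0784=\frac{16}{25}\cdot0.1225$. Thus $R^{na}(D)<R^{wf}$.

\smallskip
\noindent{\bf A Vector Counterexample.} The example of \cite[Sec.~IV-A]{stt} can also be written with $N\ne0$. Take $A=a$, $B=1$, $X_t=(Z_t,V_t)$ and $D=\frac32$, so that $\Pi_t=0$. Water-filling gives $\delta_1=\delta_2=\frac34$ and $R^{wf}=\frac12\log(\frac43a^2+\frac{16}9)$. The feasible matrix $P=\diag(\frac12,1)$ gives $\frac12\log(a^2+2)$, which is smaller when $a^2>\frac23$.

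\smallskip
In both examples the cause is the one identified in \cite[Rem.~2]{kh}. Water-filling minimizes $J(\Lambda,P)$ with $\Lambda$ held fixed, whereas the choice of $P$ also determines $\Lambda$.

\end{document}
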